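\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\pihat}{\hat{\pi}}
\newcommand{\vhat}{\hat{V}}
\newcommand{\htilde}{\tilde{h}}
\newcommand{\hstar}{h^\ast}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}

\title{Offline Optimization of Ranking Policies with Click Models:\\
A Corrected Guarantee and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ranking policy can be chosen offline by maximizing a clipped importance sampling estimate of its number of clicks. Li et al.\ (2018) stated a lower bound on the value of this policy, for both their list and item-position estimators. We show that the bound is false as printed, because its sampling term depends on neither the clipping constant $M$ nor the policy class $\cH$. For finite classes, we prove it with the sampling term $2K\sqrt{M\ln(|\cH|/\delta)/n}$ and with all other terms unchanged. Here $K$ is the length of a list, $n$ is the number of records, and $\delta$ is the failure probability. This term is optimal up to a universal constant for $M \ge 2$. The proof treats the list, item-position, position-based, and item estimators at once. It uses only Markov's inequality, a union bound, and an inequality that is checked at the four corners of a square. When there are finitely many contexts, the same tools handle arbitrary policy classes.
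\end{abstract}

\section{Introduction}
\label{sec:introduction}

Search engines and recommender systems keep logs of the lists that they show and of the clicks that follow. These logs make it possible to choose a new ranking policy without testing it on users. One reweights the logged clicks by clipped importance weights and selects the policy with the largest estimate. Li et al.~\cite{li2018} showed how click models allow the weights to be attached to items or item-position pairs in place of whole lists.

Their main theorem is stated once for lists and once for item-position pairs \cite[Section 4.3]{li2018}. It says that the selected policy is nearly as good as the best policy whose true weights need no clipping. \emph{This theorem is false as printed, so we do not prove it verbatim.} Its proof applies Hoeffding's inequality with range $K$ to summands whose range is $KM$, and applies it to a policy that was selected using the same data. Each of the two gaps leads to a counterexample.

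The known way to close such gaps is that of Strehl et al.~\cite{strehl2010}. One bounds the bias, builds a Hoeffding confidence interval for every policy, and chains the intervals. The resulting sampling term is linear in $M$. We take a more direct route and bound the probability that one bad policy outscores the comparator. This takes a single application of Markov's inequality, needs no concentration theorem, and gives $\sqrt{M}$.

Our contributions are as follows:
\begin{enumerate}
\item We give two counterexamples to the printed theorem, one for each gap.
\item We give a short self-contained proof of the corrected theorem. It keeps the estimators, the comparator, and both propensity error terms of \cite{li2018} exactly as they are.
\item We show that the corrected sampling term cannot be improved by more than a constant factor in the worst case.
\item For finitely many contexts, we extend the guarantee to infinite policy classes and to propensities that are estimated from the same log.
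\end{enumerate}

The notation follows \cite{li2018}, except that random variables are not set in boldface. We use the conventions $0/0 = 0$ and $z/0 = \infty$ for $z > 0$.

\section{Setting}
\label{sec:setting}

A \emph{list} $A = (a_1, \dots, a_K)$ consists of $K$ distinct items from $E = \{1, \dots, L\}$. A \emph{policy} $h$ assigns a distribution $h(\cdot \mid x)$ over lists to each \emph{context} $x \in X$. We write $h(a, k \mid x)$ for the probability that it puts item $a$ at position $k$.

In one interaction, a context $x$ is drawn from a fixed distribution. Given $x$, a list $A \sim h(\cdot \mid x)$ and a click matrix $w \in \{0,1\}^{L \times K}$ are drawn independently. The conditional distribution of $w$ does not depend on $h$, and its mean is $\bar w(\cdot \mid x)$. Only the entries $w(a_k, k)$ are observed. The \emph{reward} is
\[
  f(A, w) = \sum_{k=1}^K w(a_k, k),
\]
and its expectation $V(h) \in [0, K]$ is the \emph{value} of $h$.

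The \emph{logged dataset} $S = \{(x_t, A_t, w_t)\}_{t=1}^n$ records $n$ independent interactions of a \emph{logging policy} $\pi$. The learner has an estimate $\pihat$ of $\pi$. As in the analysis of \cite{li2018}, $\pihat$ is fixed before $S$ is drawn. Theorem~\ref{thm:any class} drops this assumption. Throughout, $M > 0$ and $\delta \in (0,1)$.

\section{Estimators}
\label{sec:estimators}

All importance sampling estimators of \cite{li2018} have the same form. The reward is split over a finite set $C$ of \emph{cells}, as $f = \sum_{c \in C} R_c$ with $R_c \ge 0$, in such a way that under every policy $h$,
\begin{equation}
  \EE[R_c(A, w) \mid x] = r_c(x) \, h_c(x).
  \label{eq:cells}
\end{equation}
Here $h_c \ge 0$ is the exposure that $h$ gives to cell $c$, and $r_c \ge 0$ does not depend on $h$. Table~\ref{tab:cells} lists the splits for the list, item-position (IP), and position-based (PBM) estimators. In each row, \eqref{eq:cells} follows from the conditional independence of $A$ and $w$. The last row assumes the PBM, $\bar w(a, k \mid x) = \mu(a \mid x) \, p(k \mid x)$ with known $p$. The item estimator is its special case $p \equiv 1$.

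\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|l|} \hline
Estimator & Cell $c$ & $R_c(A, w)$ & $r_c(x)$ & $h_c(x)$ \\ \hline
List & list $A'$ & $\I{A = A'} f(A, w)$ & $f(A', \bar w(\cdot \mid x))$ & $h(A' \mid x)$ \\
IP & pair $(a, k)$ & $\I{a_k = a} w(a, k)$ & $\bar w(a, k \mid x)$ & $h(a, k \mid x)$ \\
PBM & item $a$ & $\sum_k \I{a_k = a} w(a, k)$ & $\mu(a \mid x)$ & $\sum_k p(k \mid x) h(a, k \mid x)$ \\ \hline
\end{tabular}
\caption{The estimators of \cite{li2018} in a common form.}
\label{tab:cells}
\end{table}

The estimate $\vhat(h)$ is the average over $S$ of the \emph{score}
\[
  Z_h(x, A, w) = \sum_c R_c(A, w) \, u^h_c(x) \in [0, KM],
  \qquad
  u^h_c(x) = \min\left\{\frac{h_c(x)}{\pihat_c(x)}, M\right\}.
\]
From now on we suppress the argument $x$. By \eqref{eq:cells}, the value of $h$ and its mean score on a logged record are
\begin{equation}
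  V(h) = \EE_x \sum_c r_c \, h_c,
  \qquad
  m(h) = \EE_x \sum_c r_c \, \pi_c \, u^h_c.
  \label{eq:means}
\end{equation}
We say that $h$ is \emph{covered} if $h_c \le M \pi_c$ for all $c$ and $x$. The \emph{propensity error} of $h$ is
\[
  B(h) = M \, \EE_x \sum_c \I{h_c \le M \pi_c} \, r_c \, |\pihat_c - \pi_c|.
\]
For $Y \in \{\mathrm{L}, \mathrm{IP}\}$, the covered policies of a class $\cH$ form the set called $\cH_Y$ in \cite{li2018}, and $B(h)$ is the term written there as $M \, \EE_x[F_Y(x \mid h)]$.

\section{Analysis}
\label{sec:analysis}

Fix one of the estimators and a policy class $\cH$. Let $\htilde$ maximize $\vhat$ over $\cH$, and let $\hstar$ be a covered policy in $\cH$ of the largest value. We ask for which $\eps$ the inequality
\begin{equation}
  V(\htilde) \ge V(\hstar) - B(\htilde) - B(\hstar) - \eps
  \label{eq:goal}
\end{equation}
holds with probability at least $1 - \delta$. Section~\ref{sec:counterexamples} refutes the answer printed in \cite{li2018}. Section~\ref{sec:optimization} states the corrected guarantees and Section~\ref{sec:proofs} proves them. Section~\ref{sec:tightness} shows that the correction is tight.

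\subsection{Counterexamples to the Printed Bound}
\label{sec:counterexamples}

For the list and IP estimators, \cite{li2018} claims \eqref{eq:goal} with $\eps$ equal to
\[
  \eps_0 = 2K \sqrt{\frac{\ln(4/\delta)}{2n}}.
\]
When $K = 1$, $\delta = 1/2$, and $n \ge 17$, we have $\eps_0 < 1/2$. When $\pihat = \pi$, we have $B \equiv 0$. Each part of the next proposition therefore contradicts the claim. It does so for both estimators, since they coincide when $K = 1$.

\begin{proposition}
\label{prop:false}
Let $K = 1$, $\pihat = \pi$, and $n \ge 17$. In each of the following cases, there is an instance in which, with probability greater than $1/2$, every maximizer $\htilde$ has $V(\htilde) = V(\hstar) - 1/2$:
\begin{enumerate}
\item[(a)] $|\cH| = 2$ and $M = 4n$;
\item[(b)] $M = 2$, with one instance serving for all $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) There are two items and one context. Item $1$ is always clicked and item $2$ is clicked with probability $1/2$. The logging policy shows item $1$ with probability $1/M$. The class consists of the two deterministic policies, and both are covered. With probability at least $1 - 1/4 - 2^{-n} > 1/2$, the log contains a click and does not contain item $1$. Then the unique maximizer shows item $2$.

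(b) Contexts are uniform on $[0,1]$. Item $1$ is always clicked, item $2$ is never clicked, and $\pi$ is uniform on the two items. For a finite set $T \subset [0,1]$, let $h_T$ show item $1$ on $T$ and item $2$ elsewhere. The class consists of $\pi$ and all $h_T$. Every policy is covered, $V(\pi) = 1/2$, and $V(h_T) = 0$. With probability $1 - 2^{-n}$, the log contains a click. Then $\vhat(h_T) = 2\vhat(\pi) > \vhat(\pi)$ for $T = \{x_1, \dots, x_n\}$, so every maximizer has value $0$.
\end{proof}

\subsection{Policy Optimization}
\label{sec:optimization}

By Proposition~\ref{prop:false}, a valid sampling term must account for both $M$ and the richness of $\cH$. Our main result does so. Both theorems below apply to every estimator in Table~\ref{tab:cells}, to every fixed covered $\hstar \in \cH$, and simultaneously to all maximizers $\htilde$.

\begin{theorem}
\label{thm:main}
Let $\cH$ be finite. Then \eqref{eq:goal} holds with probability at least $1 - \delta$ for
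\[
  \eps = 2\sqrt{\frac{K M \, V(\hstar) \ln(|\cH|/\delta)}{n}}
  \;\le\; 2K\sqrt{\frac{M \ln(|\cH|/\delta)}{n}}.
\]
\end{theorem}

Thus it suffices to replace $\frac12 \ln(4/\delta)$ in the printed bound by $M \ln(|\cH|/\delta)$. The printed bound itself follows when clicks are rare enough that $2 M V(\hstar) \ln(|\cH|/\delta) \le K \ln(4/\delta)$.

The conclusion that Li et al.\ draw from their theorem survives, by their own argument. Summing the inequalities $h_c \le M\pi_c$ with nonnegative coefficients shows that the set of covered policies can only grow as we move down Table~\ref{tab:cells}. So when $\pihat = \pi$, the guarantee $V(\hstar) - 2K\sqrt{M \ln(|\cH|/\delta)/n}$ is at least as high for each structured estimator, under its click model, as for the list estimator.

Proposition~\ref{prop:false}(b) rules out a vanishing $\eps$ when both $\cH$ and $X$ are unrestricted. The next theorem restricts $X$ in place of $\cH$.

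\begin{theorem}
\label{thm:any class}
Let $X$ be finite, $d = |X| |C|$, and $R_c \le b$ for all $c$. Let $\cH$ be arbitrary, and allow $\pihat$ to depend on $S$. Then \eqref{eq:goal} holds with probability at least $1 - \delta$ for
\[
  \eps = 4\sqrt{\frac{b d M \, V(\hstar) \ln(2d/\delta)}{n}}.
\]
\end{theorem}

We can take $bd = |X| K L!/(L-K)!$ for the list estimator, $bd = |X| K L$ for the IP estimator, and $bd = |X| L$ for the PBM and item estimators. In this bound, a click model removes the exponential dependence on $K$.

\subsection{Proofs for Section~\ref{sec:optimization}}
\label{sec:proofs}

The first lemma compares the mean score with the value. It is the part of the bias analysis in \cite{li2018,strehl2010} that we need, and we prove it in full.

\begin{lemma}
\label{lem:bias}
Every policy satisfies $m(h) \le V(h) + B(h)$. Every covered policy also satisfies $m(h) \ge V(h) - B(h)$.
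\end{lemma}

\begin{proof}
Compare the sums in \eqref{eq:means} term by term, with $u = u^h_c \in [0, M]$. If $h_c > M\pi_c$, then $\pi_c u \le h_c$. If $h_c \le M\pi_c$, then
\[
  \pihat_c u \le h_c \le \max\{\pihat_c u, \pi_c u\},
\]
where the second inequality holds because $h_c = \pihat_c u$ or $u = M$. So $h_c$ lies between $\pihat_c u$ and $\pi_c u$, which gives $|\pi_c u - h_c| \le M |\pihat_c - \pi_c|$.
\end{proof}

The second lemma is a Chernoff bound for the event that two averages appear in the wrong order. The two coordinates of a pair may be dependent.

\begin{lemma}
\label{lem:order}
Let $(Y_t, Y^\ast_t)_{t=1}^n$ be i.i.d.\ pairs in $[0, b]^2$ with $\EE Y_t \le \beta \le \alpha \le \EE Y^\ast_t$. Then
\[
  \PP\Big(\sum_t Y_t \ge \sum_t Y^\ast_t\Big)
  \le \exp\big(-n(\sqrt\alpha - \sqrt\beta)^2 / b\big).
\]
\end{lemma}

\begin{proof}
The case $\alpha = \beta$ is trivial. By scaling and continuity in $\beta$, assume that $b = 1$ and $\beta > 0$. Let $s = \sqrt{\alpha/\beta} > 1$. For $y, z \in [0,1]$,
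\[
  s^{y - z} \le 1 + (s - 1) y - (1 - 1/s) z.
\]
Indeed, the left side is convex and the right side is affine, so it is enough to check the corners of the square. Three of them give equality, and $(1,1)$ gives $2 \le s + 1/s$. Taking expectations,
\[
  \EE s^{Y_t - Y^\ast_t} \le 1 + (s - 1)\beta - (1 - 1/s)\alpha
  = 1 - (\sqrt\alpha - \sqrt\beta)^2
  \le e^{-(\sqrt\alpha - \sqrt\beta)^2}.
\]
The event in question is $\prod_t s^{Y_t - Y^\ast_t} \ge 1$. The claim follows from Markov's inequality and independence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha = V(\hstar) - B(\hstar)$ and $\beta = \alpha - \eps$. Call $h \in \cH$ \emph{bad} if $V(h) + B(h) < \beta$. This property does not depend on $S$, and \eqref{eq:goal} says that $\htilde$ is not bad.

For a bad $h$, Lemma~\ref{lem:bias} gives $0 \le m(h) < \beta \le \alpha \le m(\hstar)$. Moreover,
\[
  \sqrt\alpha - \sqrt\beta = \frac{\eps}{\sqrt\alpha + \sqrt\beta} \ge \frac{\eps}{2\sqrt{V(\hstar)}}.
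\]
Lemma~\ref{lem:order}, applied to the scores $(Z_h, Z_{\hstar})$ with $b = KM$, yields
\[
  \PP\big(\vhat(h) \ge \vhat(\hstar)\big)
  \le \exp\left(-\frac{n \eps^2}{4 K M \, V(\hstar)}\right)
  = \frac{\delta}{|\cH|}.
\]
By the union bound, the probability that some bad policy maximizes $\vhat$ is at most $\delta$.
\end{proof}

This completes the proof of the main result. Nothing below is needed for it.

\begin{remark}
Repairing the argument of \cite{li2018} with Hoeffding intervals gives $\eps = KM\sqrt{2\ln(2|\cH|/\delta)/n}$. Theorem~\ref{thm:main} is stronger whenever $M \ge 2$. Nothing is lost for smaller $M$ either, because the same proof allows $\eps = KM\sqrt{2\ln(|\cH|/\delta)/n}$. If $\alpha + \beta \le b = KM$, then $(\sqrt\alpha + \sqrt\beta)^2 \le 2b$, and Lemma~\ref{lem:order} gives the bound $\exp(-n\eps^2/(2b^2)) = \delta/|\cH|$. Otherwise, argue in the same way with the pair $(b - Z_{\hstar}, b - Z_h)$ and the thresholds $b - \alpha \le b - \beta$.
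\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:any class}]
For $j = (x, c)$, let $\hat y_j = \frac1n \sum_t \I{x_t = x} R_c(A_t, w_t)$ and $y_j = \EE \hat y_j$. Let $\eta = \sqrt{b \ln(2d/\delta)/n}$. Each of the events $\sqrt{\hat y_j} > \sqrt{y_j} + \eta$ and $\sqrt{\hat y_j} < \sqrt{y_j} - \eta$ has probability at most $e^{-n\eta^2/b} = \delta/(2d)$. Indeed, the event is empty unless its threshold lies in $[0, \sqrt b]$, and then Lemma~\ref{lem:order} applies with one coordinate constant and equal to the squared threshold. So with probability at least $1 - \delta$, we have $|\sqrt{\hat y_j} - \sqrt{y_j}| \le \eta$ for all $j$. This event involves neither $h$ nor $\pihat$, and we work on it.

For any $h$ and the realized $\pihat$, we have $\vhat(h) = \sum_j u^h_j \hat y_j$ and $m(h) = \sum_j u^h_j y_j$, where $u^h_j = u^h_c(x)$. The Euclidean triangle inequality gives
\[
  \Big|\sqrt{\vhat(h)} - \sqrt{m(h)}\Big|
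  \le \Big(\sum_j u^h_j \big(\sqrt{\hat y_j} - \sqrt{y_j}\big)^2\Big)^{1/2}
  \le \eta\sqrt{dM} =: \rho.
\]
Let $\alpha = \max\{V(\hstar) - B(\hstar), 0\}$. Lemma~\ref{lem:bias} is deterministic, so it holds for the realized $\pihat$. Together with $\vhat(\htilde) \ge \vhat(\hstar)$, it gives $m(\htilde)^{1/2} \ge \sqrt\alpha - 2\rho$. Therefore
\[
  V(\htilde) + B(\htilde) \ge m(\htilde)
  \ge 2\sqrt\alpha \, m(\htilde)^{1/2} - \alpha
  \ge \alpha - 4\rho\sqrt\alpha
  \ge \alpha - \eps. \qedhere
\]
\end{proof}

\subsection{Tightness of the Correction}
\label{sec:tightness}

No rule for selecting a policy improves on the worst-case rate of Theorem~\ref{thm:main}. We show this by the usual testing argument of Le Cam and Assouad. It uses the Bretagnolle--Huber inequality: for any distributions $P$ and $Q$ and any event $G$, $P(G) + Q(G^c) \ge \frac12 e^{-\mathrm{KL}(P \| Q)}$ \cite[Theorem 14.2]{lattimore2020}.

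\begin{proposition}
\label{prop:tight}
Let $K \ge 1$, $M \ge 2$, and $\delta \le 1/16$. Let $N \ge 2$ be a power of two and $n \ge M \ln(N/\delta)$. For any rule that selects $\htilde \in \cH$ given $S$, $\pi$, and $\cH$, there is an instance with $\pihat = \pi$, $|\cH| \le N$, and all policies in $\cH$ covered, in which
\[
  V(\hstar) - V(\htilde) \ge \frac{K}{100}\sqrt{\frac{M \ln(N/\delta)}{n}}
\]
with probability greater than $\delta$.
\end{proposition}

\begin{proof}
Take $\ell$ equally likely contexts and $2K$ items, split into two disjoint lists $A^1$ and $A^2$. The logging policy shows $A^1$ with probability $1/M$ and $A^2$ otherwise. The class consists of the $2^\ell$ deterministic policies that use these two lists, and all of them are covered. Fix $\sigma \in \{-1, 1\}^\ell$. In context $x$, the items of $A^1$ are all clicked with probability $1/2 + \sigma_x \gamma$, and otherwise none is. The items of $A^2$ behave likewise with probability $1/2$. Positions play no role, so all rows of Table~\ref{tab:cells} apply, with $p \equiv 1$. We have $V(\hstar) - V(\htilde) = K\gamma\phi$, where $\phi$ is the fraction of contexts in which $\htilde$ shows the worse list.

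Let $\gamma = \frac14\sqrt{\ell M \kappa/n}$. Both choices of $\ell$ and $\kappa$ below satisfy $\ell\kappa \le \ln(N/\delta)$, so $\gamma \le 1/4$. If two sign vectors differ in one coordinate, the divergence between the distributions of the observed logs is
\[
  \frac{n}{\ell M} \cdot 2\gamma \ln\frac{1 + 2\gamma}{1 - 2\gamma}
  \le \frac{16 n \gamma^2}{\ell M} = \kappa.
\]
Apply the Bretagnolle--Huber inequality to each such pair, with $G$ determined by the list that $\htilde$ shows in the differing context. For a uniformly random $\sigma$, this gives $\EE\phi \ge e^{-\kappa}/4$.

If $N \ge 1/\delta$, take $\ell = \log_2 N$ and $\kappa = \ln 2$, so that $\ell\kappa \ge \frac12\ln(N/\delta)$. Then $\EE\phi \ge 1/8$, and hence $\PP(\phi \ge 1/16) \ge 1/15 > \delta$. If $N < 1/\delta$, take $\ell = 1$ and $\kappa = \ln(1/(8\delta)) \ge \frac14\ln(1/\delta) \ge \frac18\ln(N/\delta)$. Then $\PP(\phi = 1) \ge 2\delta$. In both cases, $K\gamma\phi$ is at least the claimed bound on the stated event, since $64\sqrt2 < 100$. Some fixed $\sigma$ attains at least the average probability.
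\end{proof}

\section{Weighted Click Estimators}
\label{sec:weighted}

Li et al.\ also consider rewards $f(A, w) = \sum_k \theta_k w(a_k, k)$ with $\theta_k \ge 0$, such as the discounted cumulative gain. To obtain their weighted estimators, use this $f$ in Table~\ref{tab:cells}, and multiply $w(a,k)$, $\bar w(a, k \mid x)$, and $p(k \mid x)$ by $\theta_k$ in its last two rows. Identity \eqref{eq:cells} remains true. Section~\ref{sec:proofs} uses $K$ only as an upper bound on $f$. Hence Theorem~\ref{thm:main} holds with $\sum_k \theta_k$ in place of $K$, and Theorem~\ref{thm:any class} holds as stated.

\section{Related Work}
\label{sec:related work}

The setting, the estimators, and the form of \eqref{eq:goal} are due to Li et al.~\cite{li2018}. Their argument uses four bias lemmas, two of them stated without proof, and two applications of Hoeffding's inequality for each estimator. Our counterexamples do not affect their results on unbiasedness or on the ordering of biases. We are not aware of an earlier report of the error in their optimization bound. Later work on ranking has extended offline evaluation to diverse user behavior \cite{kiyohara2023} and to deterministic logging policies \cite{tanaka2026}.

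The closest valid proof that we know is that of Strehl et al.~\cite[Theorem 3.2]{strehl2010}, for deterministic policies. Their bound contains both the weight cap and $\ln|\cH|$, and it is linear in the cap. The idea that clipping makes it safe to optimize over uncovered policies is theirs. Our proof replaces their Hoeffding intervals, and the chain of inequalities that connects them, by one event for each bad policy.

Sharper guarantees are known in contextual bandits with known propensities. Gabbianelli et al.~\cite{gabbianelli2024} give a short analysis of the implicit exploration estimator, based on separate lemmas for its upper and lower tails. Sakhi et al.~\cite{sakhi2024} and Ryu et al.~\cite{ryu2025} obtain second-order bounds through logarithmic smoothing and betting. Rashidinejad et al.~\cite{rashidinejad2021} prove minimax lower bounds that scale with the square root of the coverage ratio, and Proposition~\ref{prop:tight} is a result of the same kind. We therefore do not claim the $\sqrt{M/n}$ rate as new. Our contribution is a direct derivation for the clipped ranking estimators that leaves the propensity error terms intact.

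The ingredients of Lemma~\ref{lem:order} are classical. It uses the exponential moment method of Chernoff \cite{chernoff1952} and the convexity step of Hoeffding \cite{hoeffding1963}, applied on a square. The quantity $1 - (\sqrt\alpha - \sqrt\beta)^2$ is the familiar Chernoff factor for comparing two multinomial counts, and square-root tail bounds for the binomial go back to Okamoto \cite{okamoto1959}. Eliminating bad hypotheses one at a time is a standard argument in learning theory.

\section{Conclusions}
\label{sec:conclusions}

The policy optimization theorem of Li et al.\ fails as printed. For finite classes, it holds once $\frac12\ln(4/\delta)$ is replaced by $M\ln(|\cH|/\delta)$, and this change is necessary up to a constant factor. The corrected theorem follows from a termwise bias bound and one pairwise comparison, and it still favors the structured estimators over the list estimator. We do not treat problems in which both the policy class and the context set are infinite. By Proposition~\ref{prop:false}(b), these require a further assumption, such as a bound on covering numbers.

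\end{document}
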